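\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\sloc}{s_{\mathrm{local}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Nonlinear approximation in orthonormal product bases\\
with optimal dependence on the basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of the large coefficients of a function in an orthonormal
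product basis, indexed by $\{0,\dots,N-1\}^d$, from adaptively chosen point values.
The guarantee of K\"ammerer, Potts and Taubert involves a high power of the sparsity
$s$ and the uniform bound $B$ of the basis, which is usually exponential in $d$.
We replace $B^2$ by an envelope constant $\kappa$ that can be exponentially smaller.
Our dimension-incremental algorithm uses $\OO(\kappa s\,d\log N)$ samples and finds
every coefficient larger than $2\sigma_s/\sqrt s$, where $\sigma_s$ is the best
$s$-term error in $L_2$. It needs no detection threshold and no assumption on
projection errors. For every basis on an atomless space, the factor $\kappa s$ is
necessary for all adaptive algorithms, up to a constant rescaling of $s$. For tensor
powers this identifies the exponential growth rate of the sampling complexity as a
Shannon capacity. In the Chebyshev case with subexponential sparsity, the factor
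$B^2=2^d$ drops to $(\e/2)^{d+o(d)}$.

\medskip\noindent
\textit{2020 Mathematics Subject Classification}: 41A46, 65D15, 65D40, 65Y20, 94A20
\end{abstract}

\section{Introduction}

Sparse Fourier algorithms compute the $s$ dominant coefficients of a signal without
inspecting all frequencies. They go back to the prefix searches of \cite{GL,KM}, and
in one variable they are by now nearly optimal \cite{HIKP,Kap}. In many variables,
the dimension-incremental methods of \cite{PV,KKV} assemble the frequencies one
component after another. For a discrete transform with frequency set $\Gamma$, Nakos,
Song and Wang \cite{NSW} showed that $\OO(s\log s\log|\Gamma|)$ samples suffice in any
dimension. Cheraghchi and Lyu \cite{CL} recently reached this bound on $(\Z/2^a\Z)^d$
with nonadaptive samples and in time polynomial in $s\log|\Gamma|$.

The results for a general product basis, bounded by a constant $B$, are weaker.
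Compressed sensing works with $\OO(B^2s\log^2(Bs)\log|\Gamma|)$ samples \cite{BDJR},
but its decoders handle every index of the search space $\Gamma$. The sparse harmonic
transforms \cite{CIK,CIV} avoid this. In terms of $B$ and $s$, the bounds of
\cite{CIV} are of order $B^4s^3$ for the samples and $B^4s^5$ for the operations, up
to logarithms.

K\"ammerer, Potts and Taubert \cite{KPT} extended the dimension-incremental method to
such bases. Let $c_h$ be the coefficients of $f$ and assume that
$I_{3\delta}=\{h:|c_h|\ge3\delta\}$ lies in $\Gamma$. Their main theorem says that
$I_{3\delta}$ is detected with probability $1-\varepsilon$ if each step uses
\begin{equation}\label{eq:KPT}
 r\ge\Big(1+\frac32B^2|I_{3\delta}|+\frac{B^3C}{2\delta}
 \sum_{h\notin I_{3\delta}}|c_h|\Big)\log\frac{3d|I_{3\delta}|}{\varepsilon}
\end{equation}
random anchors, where $C$ bounds the absolute sums of the cubature weights. It assumes
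that the projection errors of the cubature rules are small and that the cut-off never
removes a relevant index. Each anchor carries a full cubature rule. The sampling
bounds in \cite{KPT} are at best of order $dr^3s^2\log(rs)$, so with \eqref{eq:KPT}
they grow like $s^5$. The authors ask for a better bound on $r$ and for a guarantee
that is governed by the sparsity instead of a threshold.

All these bounds contain at least the factor $B^2$, which equals $2^d$ for the
orthonormal Chebyshev basis. Our aim is to find the quantity that should stand in its
place, and to attain it at a cost linear in $s$. For $J\subset\Gamma$ let $S_Jf$ be
the partial sum over $J$, and put
\[
 \sigma_s=\min_{J\subset\Gamma,\,|J|\le s}\|f-S_Jf\|_{L_2},\qquad
 \delta_s=\sigma_s/\sqrt s .
\]
Given $s$, but not $\sigma_s$, we want a set $I\subset\Gamma$ and numbers $\hat f_h$ with
\begin{equation}\label{eq:goal}
 |I|\le2s,\qquad \{h\in\Gamma:|c_h|>2\delta_s\}\subset I,\qquad
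 |\hat f_h-c_h|\le\delta_s/3\quad(h\in I).
\end{equation}
This contains the detection statement of \cite{KPT}, see Corollary~\ref{cor:KPT}.
Let $m^*(s)$ be the least number of samples with which some randomized adaptive
algorithm achieves \eqref{eq:goal} for each $f\in L_2$ with probability at least
$3/4$. With the envelope constants $\kappa_\eta\le B^2$ defined in \eqref{eq:kappa},
we prove
\begin{equation}\label{eq:two}
 \tfrac1{20}\,s\,\kappa_{5/s}\ \le\ m^*(s)\ \le\ C_0\,s\,\kappa_{c_0/s}\log|\Gamma|,
 \qquad 10\le s\le|\Gamma|,
\end{equation}
for every product basis on an atomless space and every $\Gamma$. Here $c_0$ and $C_0$
are absolute constants. On the full grid the upper bound is attained by a
dimension-incremental algorithm, and this has three consequences.
\begin{itemize}
\item For every bounded product basis, $\OO(B^2s\,d\log N)$ samples and a number of
operations polynomial in $B,s,d,N$ suffice. The powers $s^5$ and $s^3$ become $s$,
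with no factor $\log s$.
\item For $d$-fold tensor powers and $\log s=o(d)$, we have
$m^*(s)=\exp(\Ca d+o(d))$, where $\Ca$ is a Shannon capacity of the univariate system.
For Chebyshev polynomials $\e^{\Ca}\le\e/2<1.36$.
\item The method is controlled by cut-offs, and one detection pass uses
$\OO(B\sqrt s)$ anchors per step, up to a logarithm, in place of \eqref{eq:KPT}.
\end{itemize}
As in \cite{KPT}, and unlike in \cite{CIV}, the samples are adaptive and the
probability refers to a fixed $f$.

The closest work in technique is \cite{CL}. There, in the Fourier setting, a prefix is
judged by the mean modulus of its projected coefficient, using tests of many sizes in
the spirit of Levin's work investment strategy \cite{Lev}. The outer loop that we use
is also found in \cite{CL}. It consists of halving thresholds, one reused least squares
sample and a charging argument for the total cost. Sampling proportionally to energy
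was used for block sparse transforms in \cite{CKSZ}, and a sampler for $|f|^2$ is
assumed as an oracle in \cite{SV}. Our contributions are a self-normalized test with a
Bessel inequality that does not need bounded functions (Lemma~\ref{lem:false}), a
resampling of the anchors under which the costs of the test sizes form a geometric
series (Lemma~\ref{lem:sweep}), and the matching lower bound.

The rest of this section fixes the setting. Section~\ref{sec:alg} describes the
algorithm and its complexity, and Section~\ref{sec:theory} proves the detection
guarantee. Section~\ref{sec:opt} contains the lower bounds and treats tensor powers.
Section~\ref{sec:end} names what remains open.

\subsection{Orthonormal product bases and envelopes}

Let $(\D_j,\mu_j)$, $j=1,\dots,d$, be probability spaces with orthonormal bases
$(\phi_{j,k})_k$, and let $(\D,\mu)$ be their product. We write
$\Phi_h(z)=\prod_j\phi_{j,h_j}(z_j)$, $c_h(g)=\int g\overline{\Phi_h}\diff\mu$ and
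$c_h=c_h(f)$. The norm of $L_2(\D,\mu)$ is $\|\cdot\|$, and logarithms are natural.
The search space is a nonempty set $\Gamma\subset\{0,\dots,N-1\}^d$ with $N\ge2$, and
$B=\max_{h\in\Gamma}\|\Phi_h\|_\infty$ may be infinite. All nodes of our algorithm
have laws that are absolutely continuous with respect to $\mu$. Hence $f$ may be any
square-integrable function.

For $0\le\eta\le1/2$ we define the \emph{envelope constant}
\begin{equation}\label{eq:kappa}
 \kappa_\eta=\inf\Big\{\int w\diff\mu\ :\ w\ge0,\
 \int\big(|\Phi_h|^2-w\big)_+\diff\mu\le\eta\ \text{ for all }h\in\Gamma\Big\}.
\end{equation}
Clearly $1-\eta\le\kappa_\eta\le\min\{B^2,|\Gamma|\}$. The number $\kappa_0$ is the
constant of coherence-optimal sampling \cite{HD,ACDM}. For $\eta>0$, the quantity
$\log\kappa_\eta$ is a variant of the smooth max-information of information theory
\cite{BCR}.

\subsection{Projected coefficients and sampling designs}

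Let $\rho>0$ be a probability density on $\D$ and $\nu=\rho\mu$. We put
$\tilde g=g/\sqrt\rho$, so that $g\mapsto\tilde g$ is an isometry onto $L_2(\nu)$.

For $1\le t\le d$, let $\Gamma_t$ be the set of prefixes $k=(h_1,\dots,h_t)$ of the
indices $h\in\Gamma$. We split a point as $z=(x,y)$, where $x$ holds the first $t$
coordinates, and call $y$ the \emph{anchor}. For $t=d$ there is a single, empty anchor.
Let $\bar\rho(y)$ be the marginal density of $y$ under $\nu$, and let $\nu_y$ be the
conditional law of $x$, with density $\rho(x|y)=\rho(x,y)/\bar\rho(y)$. Expectations
of functions of $y$ refer to this marginal. For $h\in\Gamma$ with prefix $k$ we have
$\tilde\Phi_h(x,y)=\Phi_k^y(x)\chi_h(y)$, where
\[
 \Phi_k^y(x)=\rho(x|y)^{-1/2}\prod_{j\le t}\phi_{j,k_j}(x_j),\qquad
 \chi_h(y)=\bar\rho(y)^{-1/2}\prod_{j>t}\phi_{j,h_j}(y_j).
\]
For almost every $y$, the functions $\Phi_k^y$ are orthonormal in $L_2(\nu_y)$. If
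$\rho=1$, the coefficients of $\tilde g(\cdot,y)$ in this system are the projected
coefficients of \cite{KPT}.

\begin{definition}
A \emph{design} consists of a density $\rho$, a number $\kappa\ge1$ and normalizing
numbers $\beta_k(M,y)>0$, measurable in $y$, for all $t$, $k\in\Gamma_t$ and integers
$M\ge1$. It is \emph{$\eta$-admissible} if, for each $t$ and each $h\in\Gamma$ with
prefix $k$, there is a function $\zeta(y)\ge0$ with $\E\zeta^2\le\eta$ such that
\begin{gather}
 \E\max_{j\le M}|\Phi_k^y(\xi_j)|^2\le\beta_k(M,y)^2
 \quad\text{for independent }\xi_j\sim\nu_y,\label{eq:D1}\\
 \int\big(|\tilde\Phi_h(\cdot,y)|^2-\kappa\big)_+\diff\nu_y\le\zeta(y)^2,\qquad
 |\chi_h(y)|^2\beta_k(M,y)^2\le\kappa+M\zeta(y)^2\label{eq:D2}
\end{gather}
hold for all $M$ and almost all $y$.
\end{definition}

Note that \eqref{eq:D1} gives $\beta_k\ge1$, and that \eqref{eq:D2} gives
\begin{equation}\label{eq:tail}
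 \int\big(|\tilde\Phi_h|^2-\kappa\big)_+\diff\nu\le\eta\qquad(h\in\Gamma).
\end{equation}

\begin{lemma}\label{lem:design}
Let $0<\eta\le1/2$.
\begin{enumerate}
\item[(a)] There is an $\eta$-admissible design with $\kappa\le5\kappa_\eta$.
\item[(b)] Let $\rho=\prod_j\rho_j$ be a product density and $\alpha>1$, and assume
that the numbers $A_{j,k}=\int|\phi_{j,k}|^{2\alpha}\rho_j^{1-\alpha}\diff\mu_j$,
$k<N$, are finite. Then
\[
 \beta_k(M,y)^2=\Big(M\prod_{j\le t}A_{j,k_j}\Big)^{1/\alpha},\qquad
 \kappa=\Big(\frac1\eta\max_{h\in\Gamma}\prod_{j=1}^dA_{j,h_j}\Big)^{1/(\alpha-1)}
\]
is an $\eta$-admissible design.
\item[(c)] If $B<\infty$, then $\rho=1$,
$\beta_k=\prod_{j\le t}\|\phi_{j,k_j}\|_\infty$ and $\kappa=B^2$ is an
$\eta$-admissible design.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $w$ as in \eqref{eq:kappa} with $\int w\diff\mu\le\kappa_\eta+1$. Put
$\kappa=1+\int w\diff\mu\le5\kappa_\eta$ and $\rho=(1+w)/\kappa$. Define $\beta_k$ and
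$\zeta$ by equality in \eqref{eq:D1} and in the first part of \eqref{eq:D2}. Then
$\E\zeta^2=\int(|\Phi_h|^2-1-w)_+\diff\mu\le\eta$. The second part of \eqref{eq:D2}
follows from $\max_jv_j\le\kappa+\sum_j(v_j-\kappa)_+$.

(b) Jensen's inequality gives $A_{j,k}\ge1$, so $\kappa\ge1$. It also gives
\eqref{eq:D1} once the maximum is bounded by the $\ell_\alpha$ norm. Put
$\zeta^2=\kappa^{1-\alpha}|\chi_h|^{2\alpha}\prod_{j\le t}A_{j,k_j}$, which has mean at
most $\eta$. Both parts of \eqref{eq:D2} follow from
$(v-\kappa)_+\le\kappa^{1-\alpha}v^\alpha$, applied to $v=|\tilde\Phi_h|^2$ and to
$v=|\chi_h|^2\beta_k^2$.

(c) Take $\zeta=0$.
\end{proof}

We call the designs in (b) and (c) \emph{product designs}. They are computed from
univariate data alone.

\section{The approximation algorithm}\label{sec:alg}

We fix a design, the sparsity $s\ge1$, the failure probability $\varepsilon\in(0,1)$
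and the number $b\in\{1,\dots,d\}$ of coordinates that are added in one increment.
We put $d_b=\lceil d/b\rceil$ and $\varepsilon'=\varepsilon/(2^{26}s)$.

\subsection{The dimension-incremental method}

The basic operation is a \emph{test of size $M$} for a function $g$ at an anchor $y$.
It draws independent nodes $\xi_1,\dots,\xi_M\sim\nu_y$ and \emph{accepts}
$k\in\Gamma_t$ if
\begin{equation}\label{eq:test}
 \Big|\sum_{j=1}^M\tilde g(\xi_j,y)\overline{\Phi_k^y(\xi_j)}\Big|
 >8\,\beta_k(M,y)\Big(\sum_{j=1}^M|\tilde g(\xi_j,y)|^2\Big)^{1/2}.
\end{equation}
The same nodes serve all $k$.

A projected coefficient may be moderate at most anchors or very large at a few. We
therefore combine a few large tests with many small ones, and we favour anchors at
which $g$ is large. A \emph{sweep of order $L$} consists of three steps.
\begin{enumerate}
\item Draw a pool of $P=4^L$ independent points $z_i=(x_i,y_i)\sim\nu$ and put
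\[
 \pi_i=\frac1{2P}+\frac{|\tilde g(z_i)|^2}{2\sum_{j=1}^P|\tilde g(z_j)|^2},
\]
or $\pi_i=1/P$ if the sum vanishes.
\item For $\ell=0,\dots,L$, draw $2^{L-\ell}$ \emph{anchors of level $\ell$}
independently from $y_1,\dots,y_P$ with the probabilities $\pi_i$.
\item At each anchor of level $\ell$, run $L-\ell+4$ independent tests of size $4^\ell$.
\end{enumerate}
The sweep \emph{votes} for $k$ if, at some anchor, more than half of the tests accept
$k$. It uses fewer than $2^{L+1}$ anchors, and its number of samples is at most
\begin{equation}\label{eq:cost}
 4^L+\sum_{i=0}^L2^i\,4^{L-i}(i+4)\le11\cdot4^L .
\end{equation}

\begin{algo}[$\operatorname{Detect}(g,q)$ for $q\ge1$]\label{alg:detect}
Let $L$ be the least integer with $2^L\ge2^{24}\sqrt{\kappa q}$, and let
$\sloc=11\cdot4^L$. Start with the list that holds only the empty prefix. For
$t=\min\{ib,d\}$, $i=1,\dots,d_b$, do the following.
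\begin{enumerate}
\item Let $K$ be the set of all $k\in\Gamma_t$ that extend a member of the list.
\item Run $\lceil32\log(2d_b|K|/\varepsilon')\rceil$ independent sweeps of order $L$.
\item Replace the list by the (up to) $\sloc$ members of $K$ with the most votes.
\end{enumerate}
Return the last list.
\end{algo}

\subsection{Removing the dominant coefficients}

Algorithm~\ref{alg:detect} will find the coefficients of modulus at least
$\|g\|/\sqrt q$. To pass from $\|f\|$ to $\sigma_s$, we apply it to residuals, as in
\cite{CL}. Two standard subroutines are needed.

The routine $\operatorname{Estimate}(g,K,q)$ draws $T$ batches of
$\lceil2^{10}\kappa q\rceil$ independent points from $\nu$, where $T$ is the least odd
integer with $T\ge8\log(|K|/\varepsilon')$. For each $h\in K$ it averages
$\tilde g\overline{\tilde\Phi_h}$ over each batch. It returns the median of these
averages, taken separately in the real and the imaginary part.

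The routine $\operatorname{Fit}(J)$ uses $T_0$ \emph{fitting sets}, where $T_0$ is the
least odd integer with $T_0\ge8\log(4/\varepsilon)$. Each fitting set $Z$ consists of
$m_0=\lceil200\kappa s\log(64s)\rceil$ independent points from $\nu$ and defines
$\|v\|_Z^2=m_0^{-1}\sum_{z\in Z}|\tilde v(z)|^2$. Let $p_Z$ minimize $\|f-p\|_Z$ over
$\operatorname{span}\{\Phi_h:h\in J\}$, and let $R_Z$ be the minimal value. The routine
returns a pair $(p,R)$. Here $p$ is one of the $p_Z$ whose median $L_2$ distance to all
$T_0$ solutions is least, and $R$ is $90$ times the median of the $R_Z$.

\begin{algo}\label{alg:main}\mbox{}

\noindent(Step 1) Draw the fitting sets, put $J=\emptyset$ and $\lambda=\infty$, and
repeat the following round.
\begin{enumerate}
\item Compute $(p,R)=\operatorname{Fit}(J)$. Go to Step 2 if $R=0$.
\item Replace $\lambda$ by $\min\{R,\lambda/2\}$ and put $q=R^2/\lambda^2$. Go to
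Step 2 if the sum of all values of $q$ so far, including this one, exceeds $2^{23}s$.
\item Compute $K=\operatorname{Detect}(f-p,q)$ and $\operatorname{Estimate}(f-p,K,q)$.
Let $J'$ consist of $J$ and of all $h\in K$ whose estimate has modulus at least
$2\lambda/3$.
\item Go to Step 2 if $|J'|>2s$. Otherwise replace $J$ by $J'$.
\end{enumerate}
(Step 2) Compute $(p,R)=\operatorname{Fit}(J)$ with new fitting sets. Put $q=2^{27}s$
and $K=J\cup\operatorname{Detect}(f-p,q)$. For $h\in K$, let $\hat f_h$ be $c_h(p)$
plus the value returned by $\operatorname{Estimate}(f-p,K,q)$.

\smallskip\noindent
(Step 3) Return the set $I$ of the (up to) $2s$ indices in $K$ with the largest
$|\hat f_h|$, together with their values $\hat f_h$.
\end{algo}

Each call of Detect and Estimate uses new random points. Since $q\ge1$, at most
$2^{23}s$ rounds reach these calls.

\subsection{Complexity}

We count exact arithmetic operations. For a product design, evaluating a univariate
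function and drawing a univariate node have unit cost, the univariate constants of the
design are given, and membership in $\Gamma_t$ is assumed to cost $\OO(d)$. Let
\[
 \Lambda=\log\big(2s\,d_b\min\{\kappa N^b,|\Gamma|\}/\varepsilon\big).
\]

\begin{lemma}\label{lem:cost}
Every execution of Algorithm~\ref{alg:main} takes at most
\begin{equation}\label{eq:m}
 m=\OO\big(\kappa s\,(d_b\Lambda+\log(2s)\log(2/\varepsilon))\big)
\end{equation}
samples. Each call of Algorithm~\ref{alg:detect} has $\sloc=\OO(\kappa s)$ and uses
$\OO(\sqrt{\kappa s}\,\Lambda)$ anchors per increment. For a product design the number
of operations is
\[
 \OO\big(dN^b\kappa s\,m+\kappa s^3\log(2s)\log^2(2/\varepsilon)\big).
\]
\end{lemma}

\begin{proof}
We have $4^L=\OO(\kappa q)$ and $q=\OO(s)$. The candidate sets satisfy
$|K|\le\min\{\sloc N^b,|\Gamma|\}$, so an increment has $\OO(\Lambda)$ sweeps. By
\eqref{eq:cost}, one call of Detect and one of Estimate take
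$\OO(\kappa q\,d_b\Lambda)$ samples. The values of $q$ in all calls add up to
$\OO(s)$, and the fitting sets contribute $2T_0m_0$ samples.

Each sample is processed for $\OO(\kappa sN^b)$ indices, at cost $\OO(d)$ per index.
In Step 1 the set $J$ only grows and has at most $2s$ elements. Updating QR
factorizations therefore solves all least squares problems in $\OO(T_0m_0s^2)$
operations. The distances between the solutions cost $\OO(T_0^2s^2)$ in total.
\end{proof}

\section{Detection guarantee}\label{sec:theory}

We analyse a single test, then a sweep, and then the three subroutines. Throughout,
the design is $\eta$-admissible and $g\in L_2(\D,\mu)$.

\subsection{Failure probability estimates}

Fix $t$. The right-hand side of \eqref{eq:test} can be far below its root mean square,
because the nodes may miss the set on which $g$ is concentrated. The next lemma shows
that, nevertheless, only a few indices are likely to be accepted.

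\begin{lemma}\label{lem:false}
For almost every $y$ and every $M$, at most $M$ indices $k\in\Gamma_t$ are accepted by
a test of size $M$ at $y$ with probability greater than $1/32$.
\end{lemma}

\begin{proof}
Put $\psi=\tilde g(\cdot,y)$, $V=\sum_j|\psi(\xi_j)|^2$ and
$T_k=V^{-1}|\sum_j\psi(\xi_j)\overline{\Phi_k^y(\xi_j)}|^2$, with $T_k=0$ if $V=0$.
Expand the square. The diagonal terms add up to at most $\max_j|\Phi_k^y(\xi_j)|^2$.
In the other terms we insert $V^{-1}=\int_0^\infty\e^{-uV}\diff u$. Fubini's theorem
applies because $|\psi(\xi_i)\psi(\xi_j)|\le V$. With
$H(u)=\int\e^{-u|\psi|^2}\diff\nu_y$, independence and \eqref{eq:D1} give
\[
 \E T_k\le\beta_k^2+v_k,\qquad
 v_k=M(M-1)\int_0^\infty
 \big|\langle\psi\e^{-u|\psi|^2},\Phi_k^y\rangle_{\nu_y}\big|^2H(u)^{M-2}\diff u ,
\]
where $v_k=0$ if $M=1$. By Bessel's inequality, the squared inner products sum over
$k$ to at most $\int|\psi|^2\e^{-2u|\psi|^2}\diff\nu_y\le-H'(u)$. Hence
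\[
 \sum_kv_k\le M\int_0^\infty-\big(H^{M-1}\big)'(u)\diff u\le M .
\]
So at most $M$ indices have $v_k>1$. For all others, Markov's inequality and
$\beta_k\ge1$ bound the probability of $T_k>64\beta_k^2$ by $2/64$.
\end{proof}

Now fix $h\in\Gamma$ with prefix $k$, and let $\zeta$ be as in \eqref{eq:D2}. Put
$\theta=2^{-9}$ and, again with $\psi=\tilde g(\cdot,y)$,
\[
 a(y)=\frac{|\langle\psi,\tilde\Phi_h(\cdot,y)\rangle_{\nu_y}|}{\sqrt\kappa},\qquad
 n(y)=\|\psi\|_{L_2(\nu_y)},\qquad \zeta_0(y)=\frac{\zeta(y)}{\sqrt\kappa}.
\]
Clipping $F=\kappa^{-1/2}\tilde\Phi_h(\cdot,y)$ at modulus $1$ and using
$(|F|-1)_+^2\le(|F|^2-1)_+$, we obtain
\begin{equation}\label{eq:clip}
 F=F'+F'',\qquad|F'|\le1,\qquad\|F''\|_{L_2(\nu_y)}\le\zeta_0(y).
\end{equation}
If $a=a(y)>0$, the test size that is needed at $y$ is governed by
\[
 Q_y(M)=\int\min\Big\{\frac{|\psi|^2}{aM},\,|\psi|\Big\}\diff\nu_y .
\]

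\begin{lemma}\label{lem:power}
Let \eqref{eq:D2} hold at $y$. Assume that $a>0$, $n\zeta_0\le\theta a$,
$M\zeta_0^2\le1$ and $Q_y(M)\le\theta^2a$. Then a test of size $M$ at $y$ accepts $k$
with probability at least $31/32$.
\end{lemma}

\begin{proof}
Let $W=\sum_j\psi(\xi_j)\overline{F(\xi_j)}$, so that $|\E W|=aM$, and let $V$ be as
above. Suppose that \eqref{eq:test} fails. Multiplying by $|\chi_h(y)|/\sqrt\kappa$ and
using \eqref{eq:D2}, we get $|W|\le8\sqrt{2V}$. Therefore
\begin{equation}\label{eq:rej}
 aM\le|W-\E W|+12\sqrt V .
\end{equation}
Let $\psi'=\psi1_{\{|\psi|\le aM\}}$ and $\psi''=\psi-\psi'$. The bound on $Q_y(M)$
gives $\|\psi'\|_2\le\theta a\sqrt M$ and $\|\psi''\|_1\le\theta^2a$, with norms taken
with respect to $\nu_y$. Write
$\psi\overline F=\psi'\overline{F'}+\psi''\overline{F'}+\psi\overline{F''}$, and
estimate the first part by its variance and the other two in $L_1$. This yields
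\[
 \E|W-\E W|\le\sqrt M\|\psi'\|_2+2M\|\psi''\|_1+2Mn\zeta_0\le(3\theta+2\theta^2)aM .
\]
Moreover $\E\sqrt V\le\sqrt M\|\psi'\|_2+M\|\psi''\|_1\le(\theta+\theta^2)aM$. By
Markov's inequality, \eqref{eq:rej} has probability at most
$15\theta+14\theta^2\le16\theta=1/32$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $p_k$ be the probability that a sweep of order $L$ votes for $k\in\Gamma_t$, and
let $\tau=2^{-L}$.
\begin{enumerate}
\item[(a)] At most $11\cdot4^L$ indices $k$ have $p_k>1/4$.
\item[(b)] If $\eta\le\kappa\tau^2$ and $h\in\Gamma$ satisfies
$|c_h(g)|\ge2^{24}\sqrt\kappa\,\tau\|g\|>0$, then its prefix $k$ has $p_k\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among $G$ independent events of probability at most $1/32$ each, at least half occur
with probability at most $2^G32^{-G/2}=2^{-3G/2}$. We use this in both parts.

(a) Condition on the anchors. Call $k$ exceptional if, at some anchor, a test of the
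corresponding size accepts it with probability greater than $1/32$. By
Lemma~\ref{lem:false} there are at most $\sum_\ell2^{L-\ell}4^\ell<2\cdot4^L$
exceptional indices. Any other index receives the vote with probability at most
$\sum_{i\ge0}2^i2^{-3(i+4)/2}<1/16$. So an index with $p_k>1/4$ is exceptional with
probability greater than $3/16$. There are at most $\frac{32}3\,4^L$ such indices.

(b) The sweep is invariant under scaling of $g$, so let $\|g\|=1$. Then $\E n^2=1$,
$\E\zeta_0^2\le\tau^2$ and $\E a\ge|c_h(g)|/\sqrt\kappa\ge2^{24}\tau$.

\emph{Useful anchors.} Let $Y=\{y:\theta a>2n\max\{\tau,\zeta_0\}\}$. Outside $Y$ we
have $a\le2n(\tau+\zeta_0)/\theta$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Y}
 \E[a1_Y]\ge(2^{24}-2^{11})\tau .
\end{equation}
Let $y\in Y$. From \eqref{eq:clip} we get $a\le\|\psi\|_1+n\zeta_0$, and so
$a/2\le\|\psi\|_1\le n$. Since $\min\{v^2/a,v\}\ge v-a/4$ for $v\ge0$, it follows that
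$Q_y(1)\ge a/4>\theta^2a$. On the other hand, $Q_y(M)\le n^2/(aM)$. So there is a least
integer $\ell(y)\ge1$ with $Q_y(4^{\ell(y)})\le\theta^2a$, and $M_y=4^{\ell(y)-1}$
satisfies
\[
 Q_y(M_y)>\theta^2a,\qquad
 M_y<\Big(\frac n{\theta a}\Big)^2<\frac1{4\max\{\tau,\zeta_0\}^2}.
\]
Thus $\ell(y)\le L$, and Lemma~\ref{lem:power} applies at $y$ with $M=4^{\ell(y)}$.
Call an anchor \emph{useful} if it lies in $Y$ and has level $\ell(y)$. Given that a
useful anchor was drawn, the sweep votes for $k$ with probability at least $1-2^{-6}$.

\emph{A minorant with bounded variance.} Put $X(x,y)=0$ for $y\notin Y$. For $y\in Y$ put
\[
 X(x,y)=\begin{cases}a/2&\text{if }a\sqrt{M_y}\le1,\\[2pt]
 \min\{|\tilde g(x,y)|^2/(aM_y),\ |\tilde g(x,y)|\}&\text{otherwise.}\end{cases}
\]
In both cases we have, for $y\in Y$,
\begin{equation}\label{eq:X}
 X\le\frac{1+|\tilde g|^2}{\sqrt{M_y}},\qquad
 \int X\diff\nu_y\ge\theta^2a,\qquad\int X^2\diff\nu_y\le n^2 .
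\end{equation}
By \eqref{eq:Y}, it follows that $\int X\diff\nu\ge63\tau$ and $\int X^2\diff\nu\le1$.

\emph{The pool.} Recall that $P=\tau^{-2}$. By the inequalities of Chebyshev and
Markov, the pool satisfies
\[
 \frac1P\sum_iX(z_i)\ge59\tau\qquad\text{and}\qquad\sum_i|\tilde g(z_i)|^2\le8P
\]
except with probability at most $1/16+1/8$. For such a pool,
$\pi_i\ge(1+|\tilde g(z_i)|^2)/(16P)$. By \eqref{eq:X}, the expected number of useful
anchors is then
\[
 \sum_{i:\,y_i\in Y}2^{L-\ell(y_i)}\pi_i\ge\frac1{32P\tau}\sum_iX(z_i)\ge\frac{59}{32}.
\]
Given the pool, the anchors are independent, so none is useful with probability at most
$\e^{-59/32}<1/6$. Altogether $1-p_k\le\frac1{16}+\frac18+\frac16+\frac1{64}<\frac12$.
\end{proof}

The gap between the two parts of Lemma~\ref{lem:sweep} is what makes the cut-off
harmless.

\begin{corollary}\label{cor:detect}
Let $\eta\le2^{-50}/q$ and $\|g\|>0$. With probability at least $1-\varepsilon'$,
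$\operatorname{Detect}(g,q)$ contains all $h\in\Gamma$ with $|c_h(g)|\ge\|g\|/\sqrt q$.
\end{corollary}

\begin{proof}
We have $2^{24}\sqrt{\kappa q}\le2^L<2^{25}\sqrt{\kappa q}$, so
Lemma~\ref{lem:sweep}(b) applies to all prefixes of these indices. Consider one
increment and condition on $K$. By Hoeffding's inequality, the fraction of sweeps that
vote for $k$ differs from $p_k$ by less than $1/8$ for all $k\in K$, except with
probability at most $\varepsilon'/d_b$. In that case each relevant prefix in $K$ has a
fraction above $3/8$. Every candidate with a fraction above $3/8$ has $p_k>1/4$, so
there are at most $\sloc$ of them, and all are kept. Induction over the $d_b$
increments finishes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\eta\le2^{-50}/q$. With probability at least $1-\varepsilon'$,
$\operatorname{Estimate}(g,K,q)$ approximates all $c_h(g)$, $h\in K$, with error at
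most $\|g\|/(3\sqrt q)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $\tilde\Phi_h$ is the sum of a function bounded by $\sqrt\kappa$
and one of $L_2(\nu)$ norm at most $\sqrt\eta$. So a batch average has mean absolute
error at most $(2^{-5}q^{-1/2}+2\sqrt\eta)\|g\|\le\|g\|/(20\sqrt q)$. Its error exceeds
$\|g\|/(5\sqrt q)$ with probability at most $1/4$. By Hoeffding's inequality, this
happens for at least half of the batches with probability at most
$\e^{-T/8}\le\varepsilon'/|K|$. Otherwise the median has error at most
$\sqrt2\,\|g\|/(5\sqrt q)$.
\end{proof}

For the least squares step we use the matrix Chernoff bound \cite[Thm.~1.1]{Tr} in the
following form. Let $G$ be a sum of independent positive semidefinite $n\times n$
matrices of norm at most $\varrho$, and let $\E G$ have the extreme eigenvalues
$\mu_-\le\mu_+$. Then the spectrum of $G$ lies in $[\frac34\mu_-,\frac54\mu_+]$, except
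with probability at most $2n\exp(-\mu_-/(48\varrho))$. We write $\omega_J=\|f-S_Jf\|$.

\begin{lemma}\label{lem:fit}
Let $\eta\le2^{-12}/s$, and fix $U\subset\Gamma$ with $|U|\le2s$. With probability at
least $1-\varepsilon/4$, the following holds for all $J\subset U$ simultaneously. The
pair $(p,R)=\operatorname{Fit}(J)$ satisfies $\|f-p\|\le45\omega_J$ and
$R\le450\omega_J$. If $\omega_J\ge100\omega_U$, then also $R\ge45\omega_J$.
\end{lemma}

\begin{proof}
Call a fitting set $Z$ good if $\|f-S_Uf\|_Z\le4\omega_U$ and
$\frac12\|v\|^2\le\|v\|_Z^2\le\frac32\|v\|^2$ for all
$v\in\operatorname{span}\{\Phi_h:h\in U\}$. The first condition fails with probability
at most $1/16$.

For the second, put $\Theta=\sum_{h\in U}|\tilde\Phi_h|^2$ and
$\Omega=\{\Theta>4s\kappa\}$. By \eqref{eq:tail},
\[
 \int_\Omega\Theta\diff\nu\le2\int(\Theta-2s\kappa)_+\diff\nu\le4s\eta\le2^{-10}.
\]
Split the empirical Gram matrix as $G+G'$, where $G'$ comes from the points in
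$\Omega$. The spectrum of $\E G$ lies in $[1-2^{-10},1]$, and the summands of $G$ have
norm at most $4s\kappa/m_0$. So the spectrum of $G$ lies in $[\frac12,\frac54]$, except
with probability at most $4s\exp(-m_0/(200s\kappa))\le1/16$. The trace of $G'$ exceeds
$1/4$ with probability at most $2^{-8}$. Hence $Z$ is good with probability at least
$3/4$. More than half of the fitting sets are then good, except with probability at
most $\e^{-T_0/8}\le\varepsilon/4$. Assume that this is the case.

For a good $Z$ and $J\subset U$, the identity
$\omega_J^2=\|S_{U\setminus J}f\|^2+\omega_U^2$ gives
\[
 R_Z\le\|f-S_Jf\|_Z\le\sqrt{3/2}\,\|S_{U\setminus J}f\|+4\omega_U\le5\omega_J .
\]
Moreover,
\[
 \omega_J\le\|f-p_Z\|\le\sqrt2\,\|S_Uf-p_Z\|_Z+\omega_U
 \le\sqrt2R_Z+7\omega_U\le15\omega_J .
\]
In particular $R_Z\ge\omega_J/2$ if $\omega_J\ge100\omega_U$. The median of the $R_Z$
lies between two values from good sets, which proves the claims on $R$.

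A solution from a good set has median distance at most $30\omega_J$ to all solutions.
So $p$ is within $30\omega_J$ of more than half of the solutions, and hence of one from
a good set. This gives $\|f-p\|\le45\omega_J$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $c_0=2^{-77}$, and run Algorithm~\ref{alg:main} with a $(c_0/s)$-admissible design,
for instance one with $\kappa\le5\kappa_{c_0/s}$ or with $\kappa=B^2$. For every
$f\in L_2(\D,\mu)$, with probability at least $1-\varepsilon$, the output satisfies
\eqref{eq:goal} and
\[
 \Big\|f-\sum_{h\in I}\hat f_h\Phi_h\Big\|\le3\sigma_s .
\]
The cost is given by Lemma~\ref{lem:cost}. For fixed $\varepsilon$ it has the following
special cases.
\begin{enumerate}
\item[(a)] If $s\le|\Gamma|$ and $b=d$, then $\OO(\kappa s\log(2|\Gamma|))$ samples are
taken.
\item[(b)] Let $s\le N^d$, $0<\gamma\le1$ and
$b=\min\{d,\lceil\gamma\log(2\kappa sd)/\log N\rceil\}$. Then
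$\OO(\gamma^{-1}\kappa s\,d\log N)$ samples are taken. For a product design the number
of operations is
\[
 \OO\big(\gamma^{-1}(\kappa sd)^{2+\gamma}N\log N+\kappa s^3\log(2s)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U=\{h\in\Gamma:|c_h|>\delta_s\}$, and let $J^*$ attain the minimum that defines
$\sigma_s$. Since $\sum_{h\notin J^*}|c_h|^2=s\delta_s^2$, at most $s$ members of $U$
lie outside $J^*$. Thus
\[
 |U|\le2s,\qquad
 \omega_U^2\le\sigma_s^2+\sum_{h\in J^*\setminus U}|c_h|^2\le2\sigma_s^2 .
\]

We apply Lemma~\ref{lem:fit} to $U$ in Step 1, and to the set $J$ produced by Step 1 in
Step 2. We apply Corollary~\ref{cor:detect} and Lemma~\ref{lem:est} to each call,
conditionally on the past. This is allowed because $q\le2^{27}s$ in all calls. The
total failure probability is at most
$\varepsilon/2+2(2^{23}s+1)\varepsilon'\le\varepsilon$. Assume that no failure occurs.

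\emph{Step 1.} Call a round \emph{early} if it starts with $\omega_J>200\sigma_s$. As
$J$ grows, the early rounds come first. We show by induction that an early round starts
with
\begin{equation}\label{eq:inv}
 J\subset U\qquad\text{and}\qquad|c_h|<\lambda\ \text{ for all }h\in\Gamma\setminus J,
\end{equation}
and that it does not leave the loop. Initially \eqref{eq:inv} is trivial.

In an early round $\omega_J\ge100\omega_U$, so $0<45\omega_J\le R\le450\omega_J$ and
$\|f-p\|\le R$. After the update of $\lambda$, every $h\in\Gamma\setminus J$ satisfies
$|c_h|\le2\lambda$. This follows from \eqref{eq:inv} if $\lambda$ was halved, and from
$|c_h|\le\omega_J$ if $\lambda=R$. Since $\omega_J^2\le2\|S_{U\setminus J}f\|^2$, we get
\[
 q\le2\cdot450^2\sum_{h\in U,\ |c_h|\le2\lambda}\frac{|c_h|^2}{\lambda^2}.
\]
The value of $\lambda$ is at least halved from one round to the next. Summed over the
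rounds so far, each $h\in U$ therefore contributes at most
$4(1+\frac14+\dots)=\frac{16}3$. The values of $q$ add up to at most
$2\cdot450^2\cdot\frac{16}3\cdot2s<2^{23}s$, so the budget is not exceeded. In
particular,
\[
 \frac\lambda3=\frac R{3\sqrt q}\ge\frac{15\,\omega_J}{\sqrt{2^{23}s}}>\delta_s .
\]
Outside $J$, the coefficients of $f-p$ are the $c_h$, and $\|f-p\|/\sqrt q\le\lambda$.
So $K$ contains each $h\in\Gamma\setminus J$ with $|c_h|\ge\lambda$, and the estimates
have error at most $\lambda/3$. All these indices are added to $J$, and each added
index has $|c_h|\ge\lambda/3>\delta_s$. Hence $J'\subset U$, the loop continues, and
\eqref{eq:inv} is restored.

The loop is finite, so it is left in a round that is not early. Step 1 thus ends with
$\omega_J\le200\sigma_s$ and $|J|\le2s$.

\emph{Steps 2 and 3.} Now $\|f-p\|\le9000\sigma_s$, so $\|f-p\|/\sqrt q\le\delta_s$ for
$q=2^{27}s$. Therefore $K$ contains every $h\in\Gamma$ with $|c_h|>2\delta_s$, and
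$|\hat f_h-c_h|\le\delta_s/3$ on $K$. Each such $h$ has $|\hat f_h|>\frac53\delta_s$.
Any index in $K$ with this property lies in $U$, so there are at most $2s$ of them, and
all belong to $I$. This proves \eqref{eq:goal}.

The squared $L_2$ error is at most
\[
 \sum_{h\in I}|\hat f_h-c_h|^2+\sum_{h\in J^*\setminus I}|c_h|^2+\sigma_s^2
 \le\big(\tfrac29+4+1\big)\sigma_s^2\le9\sigma_s^2 .
\]

\emph{Cost.} Part (a) is \eqref{eq:m} with $d_b=1$. It covers the samples in (b) if
$b=d$. If $b<d$, then $d_b\le2d/b$ and $\Lambda=\OO(\gamma^{-1}b\log N)$, which gives
the same bound. In both cases $N^b\le N(2\kappa sd)^\gamma$, and Lemma~\ref{lem:cost}
gives the number of operations.
\end{proof}

\begin{corollary}\label{cor:KPT}
Let $B<\infty$, $\delta>0$ and $I_{3\delta}\subset\Gamma$, and let $s\ge1$ be an integer
with
\[
 s\ge|I_{3\delta}|+\frac3\delta\sum_{h\notin I_{3\delta}}|c_h| .
\]
Run Algorithm~\ref{alg:main} with the design of Lemma~\ref{lem:design}(c), so that
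$\kappa=B^2$. Then $I_{3\delta}\subset I$ with probability at least $1-\varepsilon$.
\end{corollary}

\begin{proof}
We have $\sigma_s^2\le\sum_{h\notin I_{3\delta}}|c_h|^2
\le3\delta\sum_{h\notin I_{3\delta}}|c_h|\le s\delta^2$, and so $2\delta_s<3\delta$.
\end{proof}

\begin{remark}
Take the least such $s$, let $b=1$ and fix $\varepsilon$. The corollary then needs
$\OO(dB^2s\log(BsdN))$ samples in total. For $C\ge1$ and up to the argument of the
logarithm, this is at most of the order $dr$ with $r$ from \eqref{eq:KPT}. In other
words, the number of samples here is comparable to the number of anchors in \cite{KPT}.
\end{remark}

\section{Optimality}\label{sec:opt}

\subsection{Dependence on the basis}

The upper bound in \eqref{eq:two} follows from Theorem~\ref{thm:main}(a) and
Lemma~\ref{lem:design}(a). For the lower bound we show that the nodes of any successful
algorithm define an envelope.

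\begin{theorem}\label{thm:lower}
If $\mu$ is atomless and $s\ge10$, then $m^*(s)\ge s\,\kappa_{5/s}/20$.
\end{theorem}

\begin{proof}
Take a successful algorithm with at most $m$ samples and run it on the zero function.
Let $\vartheta(A)$ be the expected number of its nodes in $A$. This is a measure of mass
at most $m$. By the Lebesgue decomposition, $\vartheta=w_0\mu$ outside a $\mu$-null set
$Z$. Put $\eta=5/s$. We claim that $w=4\eta w_0$ is feasible in \eqref{eq:kappa}. This
gives $\kappa_\eta\le4\eta m$, as required.

Suppose that the condition fails for some $h\in\Gamma$. Then the integral of
$|\Phi_h|^2$ over $\{|\Phi_h|^2>w\}\setminus Z$ exceeds $\eta$. As $\mu$ is atomless,
this set has a subset $A$ with $\int_A|\Phi_h|^2\diff\mu=\eta$. It satisfies
$\vartheta(A)=(4\eta)^{-1}\int_Aw\diff\mu\le1/4$.

Let $f=\Phi_h1_A$. Then $c_h=\|f\|^2=\eta$ and $2\delta_s\le2\sqrt{\eta/s}<c_h$. So
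\eqref{eq:goal} forces a nonzero output for $f$, while it forces the zero output for the
zero function. With the same random choices, the two runs agree unless the run on zero
samples in $A$. So with probability at least $1/4$ they agree and both succeed, which
is impossible.
\end{proof}

\begin{remark}
For Borel measures on $\mathbb R^d$, the bound persists if only smooth functions are
admitted. Indeed, choose an open set $O\supset A$ with $\vartheta(O)<1/3$, and replace
$f$ by a close $L_2$ approximation from $C_c^\infty(O)$.
\end{remark}

\subsection{Tensor powers}

Let all factors be copies of one atomless space $(\D_1,\mu_1)$ with basis $(\phi_k)$.
Fix $N$ and let $\Gamma=\{0,\dots,N-1\}^d$. The functions $u_k=|\phi_k|^2$ are
probability densities. For a probability vector $\pi$ on $\{0,\dots,N-1\}$ put
$u_\pi=\sum_k\pi_ku_k$. The Shannon capacity of the channel $k\mapsto u_k\mu_1$ is
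\[
 \Ca=\max_\pi\sum_k\pi_k\int u_k\log\frac{u_k}{u_\pi}\diff\mu_1 .
\]
We use the classical fact \cite{Kem} that a maximizer $\pi$ satisfies
$\int u_k\log(u_k/u_\pi)\diff\mu_1\le\Ca$ for all $k<N$.

\begin{corollary}\label{cor:cap}
Let $d\to\infty$, $s\ge10$ and $\log s=o(d)$. Then $m^*(s)=\exp(\Ca d+o(d))$.
Algorithm~\ref{alg:main} attains this rate with a product design and
$\exp(2\Ca d+o(d))$ operations.
\end{corollary}

\begin{proof}
Let $\pi$ be a maximizer and $0<\epsilon<1/2$. For the upper bound we use, in every
coordinate, the density
\[
 \rho_1=(1-\epsilon)u_\pi+\frac{\epsilon}{N+1}\Big(1+\sum_{k<N}u_k\Big).
\]
The ratios $u_k/\rho_1$ are bounded. Hence, as $\alpha\downarrow1$,
\[
 \frac{\log A_{1,k}}{\alpha-1}\to\int u_k\log\frac{u_k}{\rho_1}\diff\mu_1
 \le\Ca-\log(1-\epsilon)<\Ca+2\epsilon .
\]
For a suitable fixed $\alpha>1$, Lemma~\ref{lem:design}(b) therefore gives a
$(c_0/s)$-admissible design with $\log\kappa\le(\Ca+2\epsilon)d+o(d)$. Apply
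Theorem~\ref{thm:main} and Lemma~\ref{lem:cost} with $b=1$, and let $\epsilon$ tend to
zero slowly.

For the lower bound, draw $h\sim\pi^{\otimes d}$ and then $z\sim|\Phi_h|^2\mu$. The
variable $\iota(h,z)=\sum_j\log(u_{h_j}/u_\pi)(z_j)$ is a sum of independent,
identically distributed, integrable terms with mean $\Ca$. So for large $d$ it exceeds
$R=(\Ca-\epsilon)d$ with probability at least $3/4$. For fixed $z$, Markov's inequality
shows that $\{h:\iota(h,z)>R\}$ has $\pi^{\otimes d}$-measure at most $\e^{-R}$. Every
$w$ that is feasible in \eqref{eq:kappa} with $\eta\le1/2$ thus satisfies
\[
 \frac12\le\E_h\int\min\{|\Phi_h|^2,w\}\diff\mu\le\frac14+\e^{-R}\int w\diff\mu .
\]
Hence $\kappa_{5/s}\ge\e^R/4$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{remark}
For the orthonormal Chebyshev system, $u_0=1$ and $u_k(\cos\varphi)=2\cos^2(k\varphi)$
for $k\ge1$. So $B^2=2^d$, while $\int u_k\log u_k\diff\mu_1=1-\log2$ for $k\ge1$. The
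expression maximized in $\Ca$ equals
$\sum_k\pi_k\int u_k\log u_k\diff\mu_1-\int u_\pi\log u_\pi\diff\mu_1$. The last
integral lies between $0$ and $\int(u_\pi-1)^2\diff\mu_1$, which is $1/(2N-2)$ if $\pi$
is uniform on $\{1,\dots,N-1\}$. Therefore
\[
 1-\log2-\frac1{2N-2}\le\Ca\le1-\log2 .
\]
So $(\e/2)^{d+o(d)}$ samples suffice for each $N$, and no smaller base works for all
$N$. Coherence-optimal sampling alone does not give this gain, since
$\kappa_0^{1/d}=\int\max_{k<N}u_k\diff\mu_1\to2$ as $N\to\infty$. As a nonasymptotic
example, $\rho=1$ and $\alpha=2$ give $\kappa=\OO(s\,(3/2)^d)$ for all $N$.
\end{remark}

\subsection{The logarithmic factor and the number of anchors}

The logarithm in Theorem~\ref{thm:main} cannot be dropped. This follows from the
standard Gaussian channel argument, cf.\ \cite{PW,HIKP}, which we include for
completeness.

\begin{proposition}
For the Fourier basis of $(\Z/N\Z)^d$ with the full search space, where $B=1$, and for
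$8s\le|\Gamma|$, we have $m^*(s)\ge\frac s{144}\log\frac{|\Gamma|}{8s}$.
\end{proposition}

\begin{proof}
Let $f=3\Phi_h+v$, where $h$ is uniform in $\Gamma$ and the values of $v$ are
independent centred complex Gaussians of variance $s/8$. By Markov's inequality,
$\|v\|^2\le s$ and $|c_h(v)|<1$ hold together with probability at least $3/4$. In that
case $|c_h|>2\ge2\delta_s$. So a successful algorithm lists $h$ among at most $2s$
indices with probability greater than $1/2$. By Fano's inequality for lists, its
samples carry at least $\frac12\log(|\Gamma|/(2s))-\log2$ nats of information on $h$.
Each new sample contributes at most $9/(s/8)=72/s$, wherever it is taken.
\end{proof}

\begin{remark}
The order $B\sqrt s$ of the number of anchors in Algorithm~\ref{alg:detect} cannot be
lowered in general. Take the Fourier bases of $\Z/N\Z$ and $\Z/v\Z$ in the first two
coordinates. In the third, take $B^2$ equally likely points with the basis
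$B1_{\{i\}}$. For $t=1$ there are $R=vB^2$ possible anchors $y$. Let
$f(x,y)=\phi_{1,k(y)}(x)$ with a uniformly random injection $k$. Then $|f|=1$, and $f$
has $s=v^2B^2$ nonzero coefficients, all of modulus $\|f\|/\sqrt s$. Consider any rule
that knows $|f|$, sees $f(\cdot,y)$ for fewer than $R=B\sqrt s$ adaptively chosen
anchors, and keeps $\sloc$ first components. Some $k(y)$ remains unseen, so the rule
keeps all relevant components with probability at most $\sloc/(N-R)$, which is small
for large $N$.

The resampling is also needed. For $v=s$, the $s$-sparse function $1_{\{y=y_0\}}$ is
nonzero at a $\mu$-distributed anchor only with probability $1/(B^2s)$.
\end{remark}

\section{Conclusion}\label{sec:end}

The sampling cost of detecting large coefficients in a product basis is determined by
the envelope constant, up to one logarithm and a constant rescaling of $s$. A
dimension-incremental method with resampled anchors attains this cost on the full grid,
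and the sparsity is the only information about $f$ that it needs.

Several questions remain. Our absolute constants were chosen for easy verification and
are far too large for computations, and we report no numerical tests. The operation
counts are proved for product designs. These reach the optimal exponential rate for
tensor powers, but we do not claim that the design of Lemma~\ref{lem:design}(a) can be
computed efficiently for every $\Gamma$. Finally, the lower bounds concern the guarantee
\eqref{eq:goal}, which measures the tail in $L_2$. They do not exclude fewer samples
under a stronger assumption on the tail, such as the $\ell_1$ bound in
Corollary~\ref{cor:KPT}.

\end{document}
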